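# Width Versus Steps in ℓ₂-Path Following: A Curvature Formula and All Possible Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T(\beta)$ be the straight line complexity of a linear program in the $\ell_2$-neighborhood of width $\beta$: the least number of line segments needed to follow the primal-dual central path inside that neighborhood. Dadush, Ma, Natura and Végh proved that, for small widths, a trust region interior point method takes $O(T(\beta))$ iterations. They also proved that dividing a small width by $R$ multiplies $T$ by $O(R^C)$ for some constant $C$.

We ask which functions $T$ occur, and answer this up to constant factors for widths bounded away from 1. They are exactly the functions $1+f$ with $f\ge0$, where $\beta^2f(\beta)$ is nondecreasing and $\sqrt\beta f(\beta)$ is nonincreasing and bounded. In particular, the best exponent is $C=2$.

The answer rests on a formula for $T(\beta)$ as a curvature integral, valid up to constants that do not depend on the instance or its dimension. Those authors left finding such a formula open. We also show that, at fixed width, Sonnevend's classical integral exceeds $T$ by a factor $\Theta(\min\{m,n-m\}^{3/4})$ in the worst case, for $m$ equations and $n$ variables.

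Finally, stability under changes of width singles out the Euclidean norm. For every symmetric norm not equivalent to it, there are programs and small widths for which one segment suffices, while arbitrarily many are needed after narrowing by a factor $1+\varepsilon$.

## 1 Introduction

We consider the pair of linear programs

$$\min\{\langle c,x\rangle:\ \mathbf Ax=b,\ x\ge\mathbf 0\},\qquad \max\{\langle b,y\rangle:\ \mathbf A^\top y+s=c,\ s\ge\mathbf 0\},\tag{LP}$$

where $\mathbf A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. Both are assumed strictly feasible. We write $\mathcal P$ and $\mathcal D$ for the sets of feasible $x$ and $s$. Products and quotients of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. For $\mu>0$, the *central path* point $(x(\mu),s(\mu))$ is the unique feasible pair with $xs=\mu\mathbf 1$. It converges to an optimal pair as $\mu\to0$.

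A path following interior point method (IPM) must decide how far it may stray from this curve. More room permits longer steps. We determine how much the extra room can be worth.

**Neighborhoods and straight line complexity.** The normalized gap of $z=(x,s)$ is $\overline\mu(z)=\langle x,s\rangle/n$. The $\ell_2$-neighborhood of width $\beta$ is

$$\mathcal N^2(\beta)=\left\{z\in\mathcal P\times\mathcal D:\ \overline\mu(z)>0,\ \left\|\frac{xs}{\overline\mu(z)}-\mathbf 1\right\|\le\beta\right\}.\tag{1}$$

Given $\mu_0>\mu_1\ge0$, the *straight line complexity* $T(\beta)=\mathrm{SLC}(\mathcal N^2(\beta),\mu_1,\mu_0)$ is the least number of pieces of a piecewise linear curve $\Gamma:[\mu_1,\mu_0]\to\mathrm{cl}\,\mathcal N^2(\beta)$ with $\overline\mu(\Gamma(\mu))=\mu$. The notion comes from [1, 2]. It bounds the iteration count of any IPM that crosses this range of gaps by straight steps inside the neighborhood. Dadush, Ma, Natura and Végh showed that the trust region IPM of Lan, Monteiro and Tsuchiya [9] matches this lower bound.

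**Theorem 1.1** ([6, Theorems 1.4 and 1.7]). *Let $0<\beta\le\bar\beta\le2^{-8}$.*

*(i) Started in $\mathcal N^2(\bar\beta)$ with gap in $[\mu_1,\mu_0]$, the trust region IPM with parameter $\bar\beta/82$ stays in $\mathrm{cl}\,\mathcal N^2(\bar\beta)$ and reaches gap at most $\mu_1$ in $O(T(\bar\beta))$ iterations.*

*(ii) There is an absolute constant $C$ such that $T(\beta)=O((\bar\beta/\beta)^C)\,T(\bar\beta)$.*

A fixed smooth curve needs about $\beta^{-1/2}$ chords as $\beta\to0$, and [6] notes that known asymptotics suggest the exponent $1/2$ on short stretches of the path. Such a limit says nothing about a given width uniformly over instances. This leads to our question:

> *Which functions of $\beta$ arise as the straight line complexity of a linear program?*

### 1.1 Our contributions

Fix $\beta_0\in[1/2,1)$. Unless stated otherwise, hidden constants depend only on $\beta_0$. Call $f:(0,\beta_0]\to\mathbb R_{\ge0}$ *admissible* if $\beta^2f(\beta)$ is nondecreasing and $\sqrt\beta f(\beta)$ is nonincreasing and bounded.

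**Theorem 1.2** (All trade-offs).

*(i) For every instance of (LP) and all $\mu_0>\mu_1\ge0$, there is an admissible $f$ with $T(\beta)=\Theta(1+f(\beta))$ for all $\beta\in(0,\beta_0]$.*

*(ii) For every admissible $f$, there is an instance that has $T(\beta)=\Theta(1+f(\beta))$ on $[\mu_1,\mu_0]=[0,1]$ for all $\beta\in(0,\beta_0]$. It can be taken to be a standard form of*

$$\min\Big\{\sum_{j=1}^r\gamma_j|\xi_j-a_j|:\ \xi\in[-1,1]^r\Big\}.\tag{2}$$

For example, $T$ can follow $\beta^{-\alpha}$ over an arbitrarily long range of widths if and only if $1/2\le\alpha\le2$, apart from the case where $T$ stays bounded.

The function $f$ in part (i) is explicit. Put $t=\log\mu$, and define the *curvature* $k(t)=\mu\|x'(\mu)s'(\mu)\|$. Let

$$\Phi(a)=\min\{a^2,\sqrt a\},\qquad I(\beta)=\int_{\log\mu_1}^{\log\mu_0}\Phi\Big(\frac{k(t)}{\beta}\Big)\,dt,\qquad S=\int_{\log\mu_1}^{\log\mu_0}\sqrt{k(t)}\,dt .$$

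Here $S$ is the curvature integral of Sonnevend, Stoer and Zhao [12]. It is finite even when $\mu_1=0$ [10]. Section 1.6 of [6] asks for an analogous integral that characterizes straight line complexity. The next theorem provides one.

**Theorem 1.3** (Curvature formula). *For all $\beta\in(0,\beta_0]$ and $\mu_0>\mu_1\ge0$,*

$$\Omega(I(\beta))\le T(\beta)\le 1+O(I(\beta)).$$

*In particular, $T(\beta)=\Theta(1+I(\beta))$.*

Where $k\ge\beta$, the integrand is Sonnevend's, scaled by $\beta^{-1/2}$. Where $k\le\beta$, it is $(k/\beta)^2$. Since $k$ equals the norm of the second derivative of $\log x$ with respect to $\log\mu$ (Lemma 2.2), this second regime measures a bending energy.

The dimension limits how much the two integrals can differ.

**Theorem 1.4** (Sharp comparisons). *Let $d=\min\{m,n-m\}$, let $0<\beta\le\bar\beta\le\beta_0$, and put $R=\bar\beta/\beta$. Then*

$$\Omega(\sqrt R)\,(T(\bar\beta)-1)\ \le\ T(\beta)\ \le\ O\big(\min\{R^2,\ d^{3/4}\sqrt R\}\big)\,T(\bar\beta),\tag{3}$$

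$$\Omega(T(\bar\beta)-1)\ \le\ S/\sqrt{\bar\beta}\ \le\ O(d^{3/4})\,T(\bar\beta).\tag{4}$$

*For every even $d$ and every $\bar\beta\le\beta_0$, one instance with $T(\bar\beta)=1$ attains both upper bounds, up to constants, for all $\beta\le\bar\beta$. The lower bounds are also attained up to constants.*

Thus the best exponent in Theorem 1.1(ii) is $C=2$. The left side of (3) is a converse: widening the neighborhood substantially must save steps, until only one step remains.

These bounds transfer to the algorithm. Applying Theorem 1.1(i) at width $2^{-8}\beta$, and then (3) and (4), gives the following.

**Corollary 1.5.** *Let $\beta\le\beta_0$. Run the trust region IPM at width $2^{-8}\beta$, from a point of that neighborhood with gap in $[\mu_1,\mu_0]$. It reaches gap at most $\mu_1$ in $O(T(\beta))=O(1+S/\sqrt\beta)$ iterations. This includes $\mu_1=0$.*

So the method is competitive with every $\ell_2$-neighborhood of width up to $\beta_0$. Moreover, given such a starting point, every bound on Sonnevend's integral bounds the number of iterations needed to solve the program exactly.

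Our last result shows that these conclusions depend on the norm being Euclidean. A norm $\|\cdot\|_X$ on finitely supported sequences is *symmetric* if it is invariant under permutations and sign changes. Let $T_X$ be the straight line complexity obtained by using it in (1).

**Theorem 1.6** (Only the Euclidean norm is stable). *Let $X$ be a symmetric norm.*

*(i) If $\alpha\|y\|\le\|y\|_X\le\alpha'\|y\|$ on $\mathbb R^n$, then every instance with $n$ variables satisfies $T_X(\beta)=O\big((\alpha'\bar\beta/(\alpha\beta))^2\big)T_X(\bar\beta)$ for $0<\beta\le\bar\beta\le\alpha/2$.*

*(ii) Suppose no such $\alpha,\alpha'>0$ work for all $n$. Then for every $\varepsilon\in(0,1)$ and $r\in\mathbb N$ there is an $n$ with the following property. For every sufficiently small $\beta$, some instance with $n$ variables satisfies, on $[\mu_1,\mu_0]=[0,1]$,*

$$T_X((1+\varepsilon)\beta)=1\qquad\text{and}\qquad T_X(\beta)>r .$$

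*(iii) For $X=\ell_p$ with $p\in[1,\infty]\setminus\{2\}$, part (ii) holds with $n\le8(16r/\varepsilon^2)^{1/|1-2/p|}$. If $p<\infty$, one can instead prescribe any $\beta\in(0,1/2)$, at the price of a larger $n$.*

By (i) and (iii), halving a sufficiently narrow $\ell_p$-neighborhood costs a factor $\Theta(n^{|1-2/p|})$ in the worst case over instances with at most $n$ variables.

### 1.2 Our techniques

Along a nearly straight part of the central path, the variables *polarize* [2, 6]: there is a partition $(B,N)$ such that $x_B$ and $s_N$ barely move. In [6, Lemma 6.11], their displacements over consecutive intervals are shown to obey an approximate Pythagorean relation. That observation is our starting point.

We replace it by an exact identity (Lemma 2.3). The squared speed of $(\log x_B,\log s_N)$ is a total derivative, and its integral is an explicit divergence between the endpoints. Over long intervals, displacement therefore grows like the square root of the accumulated energy, as for a random walk. About $R^2$ well-separated bends of size $\beta$ fit along one segment of width $R\beta$, which explains the exponent 2.

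For the dependence on $d$, we show that a polarized interval of small energy has at most $d$ critical times, away from which the curvature decays exponentially. The critical times come from the idea in [2] that the singular values of the lifting operator scale with $\mu$ on polarized intervals.

### 1.3 Further related work

Zhao and Stoer [13] bound the iteration count of a predictor-corrector method by Sonnevend's integral, at fixed width and with an additive term of order $\log(\mu_0/\mu_1)$. Monteiro and Tsuchiya [10] show that this count is asymptotic to $S/\sqrt\beta$ as $\beta\to0$, for a fixed instance and $\mu_1>0$. Ohara and Tsuchiya [11] interpret such integrals in information geometry. These results concern tangent steps, whereas $T$ allows arbitrary segments.

The main theorem of [2] implies $T(\beta)=O(n^{1.5}\beta^{-1}\log(n/\beta))\,T(\bar\beta)$ for $\beta\le1/6$ and $\bar\beta\le\beta_0$, which (3) improves. For the coordinatewise straight line complexity of the max central path, the dependence on the approximation parameter follows from concavity; see [5, Section 1.3]. Exponential lower bounds in wide neighborhoods appear in [1, 3, 8].

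### 1.4 Discussion and future directions

Our constants deteriorate as $\beta_0\to1$, and we make no claim about the one-sided wide neighborhood. Theorem 1.2(ii) does not determine the least dimension in which a given $f$ can be realized. It would also be interesting to know which regime of $\Phi$ dominates on practical instances.

### 1.5 Roadmap

Section 2 contains preliminaries and the energy identity. Section 3 proves Theorem 1.3, and Section 4 proves the inequalities of Theorem 1.4. Section 5 gives the constructions for Theorems 1.2 and 1.4. Section 6 proves Theorem 1.6.

## 2 Preliminaries

### 2.1 Proximity and chords

The gap $\overline\mu$ is affine on $\mathcal P\times\mathcal D$, because primal and dual feasible directions are orthogonal. We use the following standard estimate.

**Lemma 2.1** (Gonzaga [7]; see [6, Lemma 2.17]). *Let $(\bar x,\bar s)\in\mathcal N^2(\beta)$ have gap $\mu$, where $\beta<1$. Put $\xi=\bar x/x(\mu)$ and $\sigma=\bar s/s(\mu)$. Each of $\xi,\xi^{-1},\sigma,\sigma^{-1}$ is within Euclidean distance $\beta/(1-\beta)$ of $\mathbf 1$. In particular, their entries lie in $[1-\beta,1/(1-\beta)]$.*

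For a compact interval $J=[t^-,t^+]$ of length $L>0$, write $\mu^\pm=e^{t^\pm}$ and $\nu=e^{-L}$. Let $z^\pm=(x^\pm,s^\pm)$ be the central points at $\mu^\pm$. The *chord* of $J$ is $[z^-,z^+]$. Define

$$\Delta_J=\Big(\frac{x^-}{x^+}-\mathbf 1\Big)\Big(\frac{s^-}{s^+}-\mathbf 1\Big)=\frac{(x^--x^+)(s^--s^+)}{\mu^+}.$$

Orthogonality gives $\langle\Delta_J,\mathbf 1\rangle=0$. The point $(1-\lambda)z^++\lambda z^-$ has gap $\mu\ge(1-\lambda)\mu^+$ and product $\mu\mathbf 1-\lambda(1-\lambda)\mu^+\Delta_J$. Hence

$$[z^-,z^+]\subseteq\mathcal N^2(\|\Delta_J\|).\tag{5}$$

### 2.2 Local variation of the curvature

Dots denote derivatives in $t=\log\mu$. Along the central path, put

$$u=\dot x/x,\qquad v=\dot s/s,\qquad g=uv .$$

Then $u+v=\mathbf 1$ and $k=\|g\|$. Let $\mathbf P$ be the orthogonal projection onto $U(t)=x^{-1}\ker(\mathbf A)$. Since $u\in U(t)$ and $v\in U(t)^\perp$, we have $u=\mathbf P\mathbf 1$. Set

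$$\mathbf D=\mathrm{diag}(u),\qquad \mathbf H=\mathbf I-2\mathbf P,\qquad \mathbf K=\mathbf{DP}-\mathbf{PD}.$$

The matrix $\mathbf H$ is orthogonal. Computations like the next one are familiar from the literature on $S$ [10, 12, 13].

**Lemma 2.2.**

*(i) $\dot{\mathbf H}=2\mathbf{HK}$, $\ \dot u=\mathbf Hg$, and $\dot g=(\mathbf I-2\mathbf D)\mathbf Hg$.*

*(ii) The entries of $u$, $v$ and $v-u$ have absolute value at most $\sqrt{1+4k}$.*

*(iii) Either $k\equiv0$, or $k>0$ everywhere and $|\dot k|\le k\sqrt{1+4k}$. Moreover, $k(t')\ge k(t)/2$ whenever $|t'-t|\le1/(5\sqrt{1+k(t)})$.*

*Proof.* For fixed $w\in\ker(\mathbf A)$, the vector $y=w/x$ satisfies $\mathbf Py=y$ and $\dot y=-\mathbf Dy$. Differentiating gives $\dot{\mathbf P}\mathbf P=-(\mathbf I-\mathbf P)\mathbf{DP}$. Adding the transpose,

$$\dot{\mathbf P}=-(\mathbf I-\mathbf P)\mathbf{DP}-\mathbf{PD}(\mathbf I-\mathbf P)=-\mathbf{HK}.$$

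Therefore $\dot u=-(\mathbf I-\mathbf P)u^2-\mathbf Pg=\mathbf Hg$, using $g=u-u^2$ and $\mathbf Pu=u$. Also $\dot g=(v-u)\dot u$. This proves (i).

Part (ii) follows from $(v-u)^2=\mathbf 1-4g$ and $u+v=\mathbf 1$.

Together, (i) and (ii) give $\|\dot g\|\le k\sqrt{1+4k}$. By Grönwall's inequality, $g$ vanishes identically or nowhere. In the second case, $\log k$ changes at rate at most $\sqrt8\sqrt{1+k(t)}$ as long as $k\le2k(t)$. The last claim follows from $\sqrt8/5<\log2$. ∎

If $k\equiv0$, then $u$ is a constant 0/1 vector and the central path is a line. In that case $T=1$ and $I=S=0$, so we assume $k>0$ in Sections 3 and 4.

### 2.3 An energy identity

Given a partition $(B,N)$ of $[n]$ and an interval $J$, define

$$\omega(t)=(u_B,\ v_N),\qquad \rho=\Big(\frac{x_B^-}{x_B^+},\ \frac{s_N^-}{s_N^+}\Big).$$

Then

$$g=\omega(\mathbf 1-\omega),\qquad \Delta_J=(\rho-\mathbf 1)(\nu/\rho-\mathbf 1).\tag{6}$$

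**Lemma 2.3** (Energy identity). *For every partition and every compact interval $J$,*

$$\int_J\|\omega\|^2\,dt=\sum_{i=1}^n\Big(\rho_i-1-\log\rho_i+\frac{\nu}{1-\nu}\cdot\frac{(\rho_i-1)^2}{\rho_i}\Big).$$

*Proof.* From $\langle u,v\rangle=0$ and (6) we get $\|\omega\|^2=\sum_i\omega_i$. So the left side equals $-\sum_i\log\rho_i$. By (6), the $i$th term on the right equals $-\log\rho_i-(\Delta_J)_i/(1-\nu)$. The entries of $\Delta_J$ sum to zero. ∎

## 3 The Curvature Formula

We show that an interval carrying little of the integral has its chord in the neighborhood. We then show that any segment in the neighborhood carries a bounded amount. We will often use

$$\sqrt R\,\Phi(a)\le\Phi(Ra)\le R^2\,\Phi(a)\qquad(R\ge1,\ a\ge0).\tag{7}$$

### 3.1 From curvature to chords

Let $\beta\le1/100$. For a compact interval $J$, write $M=\max_Jk$. We call $J$

- *light* if $\int_J\Phi(k/\beta)\,dt\le1/25$;
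- *flat* if $M\le\beta$ and $\int_Jk^2\,dt\le\beta^2/25$;
- *short* if $M>\beta$ and $ML^2\le\beta/36$.

**Lemma 3.1.** *A light interval is flat or short.*

*Proof.* If $M\le\beta$, then $\Phi(k/\beta)=(k/\beta)^2$ on $J$, so $J$ is flat.

Otherwise, put $\ell=1/(5\sqrt{1+M})$. By Lemma 2.2(iii), $k\ge M/2$ on a subinterval of length $\min\{L,\ell\}$. On it, $\Phi(k/\beta)\ge\frac14\sqrt{M/\beta}$ by (7). Hence $\min\{L,\ell\}\sqrt{M/\beta}\le4/25$. But $M>\beta$ gives $\ell\sqrt{M/\beta}\ge1/(5\sqrt{1+\beta})>4/25$. Therefore $L\sqrt{M/\beta}\le4/25<1/6$. ∎

**Lemma 3.2.** *Suppose $k\le1/100$ on $J$. Then $B=\{i:u_i<1/2\}$ is constant on $J$. For this partition, $\|\omega\|\le2k$ and*

$$\sum_i(\rho_i-1-\log\rho_i)\le4\int_Jk^2\,dt.\tag{8}$$

*If $J$ is flat, then $\|\rho-\mathbf 1\|\le\beta$.*

*Proof.* Since $|g_i|<1/4$, no $u_i$ takes the value $1/2$. Thus $B$ is constant and $\omega_i<1/2$ for all $i$. Now (6) gives $|\omega_i|\le2|g_i|$, and Lemma 2.3 gives (8).

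If $J$ is flat, the right side of (8) is at most $4\beta^2/25$. This forces $\rho_i\le2$, and in that range $\rho_i-1-\log\rho_i\ge(\rho_i-1)^2/4$. Hence $\|\rho-\mathbf 1\|^2\le16\beta^2/25$. ∎

**Proposition 3.3.** *The chord of a light interval lies in $\mathcal N^2(\beta)$.*

*Proof.* By (5), it suffices to prove $\|\Delta_J\|\le\beta$. If $J$ is flat, this follows from (6) and Lemma 3.2, since $|\nu/\rho_i-1|\le1$.

Let $J$ be short. Then $L\le1/6$ and $L\sqrt{1+4M}\le1/5$. Let $\bar u$ and $\bar v$ be the averages of $u$ and $v$ over $J$, so that

$$\Delta_J=(e^{-L\bar u}-\mathbf 1)(e^{-L\bar v}-\mathbf 1).$$

Fix $t\in J$ and put $\eta=\bar u-u(t)$. Since $\|\dot u\|=k$, we have $\|\eta\|\le ML$. Consequently,

$$\|\bar u\bar v\|=\|g+(v-u)\eta-\eta^2\|\le M+ML\sqrt{1+4M}+M^2L^2\le2M .$$

The entries of $L\bar u$ and $L\bar v$ lie in $[-1,1]$, where $|e^{-a}-1|\le2|a|$. Thus $\|\Delta_J\|\le8ML^2\le\beta$. ∎

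### 3.2 From segments to curvature

Now let $\beta\le\beta_0$. Suppose a segment in $\mathcal N^2(\beta)$ has gaps ranging over $[\mu^-,\mu^+]$. Write it as $(\bar x(\mu),\bar s(\mu))$, an affine function of its gap $\mu$. Its endpoints need not be central.

**Lemma 3.4.** *On $J$, we have $k=O(\beta/\min\{1,L\}^2)$.*

*Proof.* By passing to a subsegment containing the point in question, we may assume $L\le1$. The vector $Q(\mu)=\bar x\bar s-\mu\mathbf 1$ is quadratic in $\mu$. It has norm at most $\beta\mu^+$ on an interval of length at least $\mu^+L/2$. Interpolation at the endpoints and midpoint gives

$$\|Q'\|=O(\beta/L),\qquad \mu^+\|Q''\|=O(\beta/L^2).$$

Fix $\mu$, and let $\xi,\sigma$ be as in Lemma 2.1. Put $\tilde u=\mu\bar x'/x(\mu)$ and $\tilde v=\mu\bar s'/s(\mu)$. Then

$$\sigma\tilde u+\xi\tilde v=\mathbf 1+Q',\qquad \tilde u\tilde v=\mu Q''/2 .$$

The numbers $\sigma_i\tilde u_i$ and $\xi_i\tilde v_i$ have sum $O(1/L)$ and product $O(1/L^2)$ in absolute value. Each is therefore $O(1/L)$, and so are $\|\tilde u\|_\infty$ and $\|\tilde v\|_\infty$. By Lemma 2.1,

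$$\|\tilde u+\tilde v-\mathbf 1\|\le\|Q'\|+\|(\sigma-\mathbf 1)\tilde u\|+\|(\xi-\mathbf 1)\tilde v\|=O(\beta/L).$$

The vector on the left is the orthogonal sum of $\tilde u-u\in U(t)$ and $\tilde v-v\in U(t)^\perp$. Both summands thus have norm $O(\beta/L)$. It follows that every term on the right of

$$uv=\tilde u\tilde v+\tilde u(v-\tilde v)+\tilde v(u-\tilde u)+(u-\tilde u)(v-\tilde v)$$

has norm $O(\beta/L^2)$. ∎

**Lemma 3.5.** *If $L\ge L_0:=2\log(8/(1-\beta_0))$, then $\int_Jk^2\,dt=O(\beta^2)$.*

*Proof.* Let $y^-,y^+,y^\circ$ be the values of $\bar x\bar s/\mu$ at $\mu^-$, $\mu^+$ and $\sqrt{\mu^-\mu^+}$. Write $\bar z^\pm=(\bar x^\pm,\bar s^\pm)$ for the endpoints. The third point is $(\sqrt\nu\,\bar z^++\bar z^-)/(1+\sqrt\nu)$, and expanding its product gives

$$\bar h:=\frac{\bar x^-\bar s^++\bar x^+\bar s^-}{\mu^+}=(1+\sqrt\nu)^2y^\circ-\sqrt\nu\,(y^-+y^+).$$

Hence $\|\bar h-(1+\nu)\mathbf 1\|\le6\beta$, and $\bar h_i\ge1-\beta-4\sqrt\nu\ge(1-\beta_0)/2$ for all $i$.

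Replace the endpoints by the central points with the same gaps. This turns $\bar h$ into $h=x^-/x^++s^-/s^+$. The two summands of $\bar h$ are positive, so their entries are $O(1)$. By Lemma 2.1, each is multiplied by a vector that has entries $\Omega(1)$ and lies within distance $O(\beta)$ of $\mathbf 1$. Therefore

$$h_i=\Omega(1),\qquad \|\Delta_J\|=\|h-(1+\nu)\mathbf 1\|=O(\beta).$$

Take $B=\{i:x_i^-/x_i^+\ge s_i^-/s_i^+\}$. Then $\rho_i\ge h_i/2=\Omega(1)$ and $\nu/\rho_i\le\sqrt\nu\le1/2$. By (6), $\|\rho-\mathbf 1\|\le2\|\Delta_J\|=O(\beta)$. Since $a-1-\log a\le(a-1)^2/a$ for $a>0$, Lemma 2.3 yields

$$\int_J\|\omega\|^2\,dt\le\frac1{1-\nu}\sum_i\frac{(\rho_i-1)^2}{\rho_i}=O(\beta^2).$$

Finally, $k\le\sqrt{1+4k}\,\|\omega\|$ by (6) and Lemma 2.2(ii), and $k=O(1)$ by Lemma 3.4. ∎

*Proof of Theorem 1.3.* Consider one piece of an optimal curve. If $L\le L_0$, Lemma 3.4 gives $\int_J\sqrt{k/\beta}\,dt=O(1)$. If $L\ge L_0$, Lemma 3.5 gives $\int_J(k/\beta)^2\,dt=O(1)$. A piece ending at gap zero is handled by truncation and monotone convergence. Each piece thus contributes $O(1)$ to $I(\beta)$, which proves the lower bound.

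For the upper bound, put $\beta'=\beta/100$. Cut the range of $t$ into at most $1+25I(\beta')$ intervals, each carrying at most $1/25$ of $I(\beta')$. By Proposition 3.3, their chords lie in $\mathcal N^2(\beta')$. If $\mu_1=0$, the chord of the unbounded interval is a limit of such chords, so it lies in the closure. By (7), $I(\beta')\le10^4I(\beta)$. ∎

## 4 The Role of the Dimension

In this section we bound Sonnevend's integral on a light interval. Again let $\beta\le1/100$.

**Lemma 4.1.** *Let $J$ be flat. There is a set $\mathcal C\subset\mathbb R$ of at most $d$ points such that $\ddot k\ge k/4$ at every $t\in J$ with $\mathrm{dist}(t,\mathcal C)\ge5$.*

*Proof.* Put $\boldsymbol\Sigma=\mathbf I-2\mathbf D$. Then $\|\boldsymbol\Sigma\|\le2$, $\boldsymbol\Sigma^2=\mathbf I-4\,\mathrm{diag}(g)$ and $\mathbf H\boldsymbol\Sigma=\boldsymbol\Sigma\mathbf H-4\mathbf K$. Differentiating $\dot g=\boldsymbol\Sigma\mathbf Hg$ with Lemma 2.2(i) gives

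$$\ddot g=g-4g^2-2(\mathbf Hg)^2+2\boldsymbol\Sigma\mathbf{HK}g-4\boldsymbol\Sigma\mathbf{KH}g .$$

By Cauchy–Schwarz, $\ddot k\ge\langle\ddot g,g\rangle/k$. Hence

$$\ddot k\ge(1-6k-12\|\mathbf K\|)\,k.\tag{9}$$

It remains to bound $\|\mathbf K\|=\|(\mathbf I-\mathbf P)\mathbf{DP}\|$. Use the partition of Lemma 3.2, and let $\mathbf E$ be the coordinate projection onto $N$. For a subspace $U$, define

$$\pi(U)=\max\{\mathrm{dist}(\mathbf Ey,U):\ y\in U,\ \|y\|\le1\}.$$

Since $\|\mathbf D-\mathbf E\|=\|\omega\|_\infty\le2k$, we have $\|\mathbf K\|\le2k+\pi(U(t))$.

Let $\rho$ be the ratio vector of the flat interval $[t,t^+]$, and put $\lambda=e^{t^+-t}$. Then $U(t)=\boldsymbol\Lambda\tilde U$, where

$$\boldsymbol\Lambda=\mathrm{diag}(\rho_B^{-1},\rho_N),\qquad \tilde U=(\mathbf I-\mathbf E+\lambda\mathbf E)\,U(t^+).$$

The matrix $\boldsymbol\Lambda$ commutes with $\mathbf E$ and has condition number at most 2 by Lemma 3.2. Therefore $\pi(U(t))\le2\pi(\tilde U)$.

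Choose an orthonormal basis $(q_j)$ of $U(t^+)$ that diagonalizes the form $\|\mathbf Ey\|^2$. The spaces $\Pi_j=\mathrm{span}\{\mathbf Eq_j,(\mathbf I-\mathbf E)q_j\}$ are mutually orthogonal and $\mathbf E$-invariant, and $\tilde U$ is the sum of one line from each. With $\alpha_j=\|(\mathbf I-\mathbf E)q_j\|$ and $\alpha'_j=\|\mathbf Eq_j\|$, a planar computation gives

$$\pi(\tilde U)=\max_j\frac{\lambda\alpha_j\alpha_j'}{\alpha_j^2+(\lambda\alpha_j')^2}.$$

Only two-dimensional spaces $\Pi_j$ contribute. Each of these contains a nonzero vector of $U(t^+)$ and one of $U(t^+)^\perp$, so there are at most $d$ of them. For each, put $\tau_j=t^++\log(\alpha_j'/\alpha_j)$. Its term in the maximum equals $1/(2\cosh(t-\tau_j))$.

Let $\mathcal C$ be the set of these $\tau_j$. At distance at least 5 from $\mathcal C$, we get $\|\mathbf K\|\le0.02+2e^{-5}<0.04$. The claim now follows from (9). ∎

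**Proposition 4.2.** *Every light interval satisfies $\int_J\sqrt k\,dt=O(d^{3/4}\sqrt\beta)$.*

*Proof.* For a short interval, the integral is at most $L\sqrt M\le\sqrt\beta$. So let $J$ be flat. Let $Z$ be the set of points of $J$ within distance 6 of $\mathcal C\cup\{t^-,t^+\}$. Its measure $|Z|$ is $O(d)$.

Consider a component $[t_1,t_2]$ of $\{t\in J:\mathrm{dist}(t,\mathcal C)\ge5\}$. If its length is at most 2, it lies in $Z$. Otherwise, Lemma 4.1 and the maximum principle give

$$k(t)\le k(t_1)e^{-(t-t_1)/2}+k(t_2)e^{-(t_2-t)/2}.$$

The integral of $\sqrt k$ over the component is then at most $4\sqrt{k(t_1)}+4\sqrt{k(t_2)}$. Since $|\dot k|\le2k$, this is at most a constant times the integral over $[t_1,t_1+1]\cup[t_2-1,t_2]\subseteq Z$. Summing over components and applying Hölder's inequality,

$$\int_J\sqrt k\,dt=O\Big(\int_Z\sqrt k\,dt\Big)=O\Big(|Z|^{3/4}\Big(\int_Jk^2\,dt\Big)^{1/4}\Big)=O(d^{3/4}\sqrt\beta).\qquad∎$$

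*Proof of (3) and (4).* Cut the range of $t$ as in the proof of Theorem 1.3, at width $\bar\beta/100$. This produces $O(1+I(\bar\beta))=O(T(\bar\beta))$ intervals. Proposition 4.2, with monotone convergence for an unbounded interval, gives the right side of (4). The left side follows from Theorem 1.3 and $I(\bar\beta)\le S/\sqrt{\bar\beta}$.

By (7),

$$\sqrt R\,I(\bar\beta)\le I(\beta)\le\min\{R^2I(\bar\beta),\ S/\sqrt\beta\}.$$

Together with Theorem 1.3 and (4), this gives (3). ∎

## 5 Realizing Every Trade-off

### 5.1 A family of programs

All our examples come from one family. Let $\mathbf W\in\mathbb R^{m\times r}$ have nonzero, mutually orthogonal columns $w_j\perp\mathbf 1$. Let $\phi\in\mathrm{Im}(\mathbf W)$ with $\|\phi\|_\infty<1$, and let $\gamma\in\mathbb R^r_{>0}$. Consider

$$\min\ \langle\gamma,\zeta^++\zeta^-\rangle\quad\text{s.t.}\quad x_B-\mathbf W(\zeta^+-\zeta^-)=\mathbf 1+\phi,\qquad x=(x_B,\zeta^+,\zeta^-)\ge\mathbf 0.\tag{10}$$

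Its dual feasible set consists of the nonnegative vectors $(s_B,\ \gamma-\mathbf W^\top s_B,\ \gamma+\mathbf W^\top s_B)$. In particular, dual feasibility implies

$$|\langle w_j,s_B\rangle|\le\gamma_j.\tag{11}$$

**Lemma 5.1** (Reference line). *Let $\psi$ be orthogonal to $\mathbf 1$ and to all $w_j$, with $\|\psi\|_\infty<1$. For every $\mu>0$, the pair*

$$x=(\mathbf 1+\phi,\ \mu/\gamma,\ \mu/\gamma),\qquad s=(\mu(\mathbf 1+\psi),\ \gamma,\ \gamma)$$

*is strictly feasible and has gap $\mu$. It satisfies $xs/\mu-\mathbf 1=(\phi+\psi+\phi\psi,\mathbf 0,\mathbf 0)$.*

*Proof.* Feasibility follows from $\mathbf W^\top(\mathbf 1+\psi)=\mathbf 0$. The formula for $xs$ is immediate, and each of $\phi$, $\psi$ and $\phi\psi$ sums to zero. ∎

We call the case $\mathbf W=(1,-1)^\top$, $\phi=(a,-a)$ a *block of size $a$*. Writing $x_B=(1+\xi,1-\xi)$ shows that it models the minimization of $\gamma|\xi-a|$ over $[-1,1]$. Our standard form of (2) is the direct sum of $r$ blocks. It is again of the form (10), with $n=4r$ and $d=2r$.

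**Proposition 5.2.** *There is an absolute constant $a_*\in(0,1/4]$ with the following property. For all $a_1,\dots,a_r\in[0,a_*]$, there are weights $\gamma_j$ for which (2) satisfies, on $[\mu_1,\mu_0]=[0,1]$,*

$$I(\beta)=\Theta\Big(\sum_j\Phi(a_j/\beta)\Big)\ \text{ for all }\beta>0,\qquad S=\Theta\Big(\sum_j\sqrt{a_j}\Big).$$

*Proof.* A block of size zero has zero curvature. Consider a block of size $a\in(0,1/4]$ with $\gamma=1$. Its reference line with $\psi=\mathbf 0$ lies in $\mathcal N^2(2a)$ for all $\mu>0$. Apply Lemmas 3.4 and 3.5 and inequality (4), with $\beta_0=1/2$, to arbitrarily long intervals. For an absolute constant $C_1\ge1$, we obtain

$$k\le C_1a,\qquad \int_{\mathbb R}k^2\,dt=O(a^2),\qquad \int_{\mathbb R}\sqrt k\,dt=O(\sqrt a).$$

Hence $\int_{\mathbb R}\Phi(k/\beta)\,dt=O(\Phi(a/\beta))$.

For the reverse bound, let $a\le a_*:=1/(100C_1)$. Then Lemma 3.2 applies with a single partition on all of $\mathbb R$. As $\mu\to0$, we have $x_1(\mu)\to1+a$, since the optimal solution is unique. By (11), $|1/x_1-1/x_2|\le1/\mu$. As $x_1+x_2=2$, this gives $x_1(\mu)\to1$ when $\mu\to\infty$.

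When $J$ exhausts $\mathbb R$, the ratio $\rho_1$ therefore tends to $1+a$ or to $0$, according to the side of the partition containing index 1. In either case, (8) gives $\int_{\mathbb R}k^2\,dt\ge a^2/16$. Choose a compact interval $J_a$ carrying half of this integral. By (7),

$$\int_{J_a}\Phi(k/\beta)\,dt\ \ge\ \Phi(C_1a/\beta)\int_{J_a}\Big(\frac{k}{C_1a}\Big)^2dt=\Omega(\Phi(a/\beta)).$$

Changing the weight of a block to $\gamma_j$ translates its curvature function by $\log\gamma_j$. Choose the weights so that the translated intervals $J_{a_j}$ are disjoint and lie in $(-\infty,0]$.

If $k_j$ is the curvature of block $j$, the direct sum has $k^2=\sum_jk_j^2$. The lower bound on $I$ follows from $k\ge k_j$. For the upper bound, (7) gives $\Phi(k_j/\beta)\ge(k_j/k)^2\Phi(k/\beta)$, so $\Phi(k/\beta)\le\sum_j\Phi(k_j/\beta)$. Finally, $S=\lim_{\beta\to0}\sqrt\beta\,I(\beta)$ by monotone convergence. ∎

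### 5.2 Proofs of the main theorems

*Proof of Theorem 1.2.* **Part (i).** Take $f=I$. It is admissible by (7) and the bound $\sqrt\beta\,I(\beta)\le S$. Now apply Theorem 1.3.

**Part (ii).** We first approximate $f$ by a nonnegative combination of dilates of $\Phi$. This uses the standard passage from quasi-concave to concave functions in interpolation theory [4].

Put $\tau=\beta^{3/2}$ and $F(\tau)=\beta^2f(\beta)$. Then $F$ is nondecreasing, and $F(\tau)/\tau$ is nonincreasing and bounded. Let $\beta_j=4^{-j}\beta_0$ and $\tau_j=\beta_j^{3/2}$. Choose $q$ such that $F(\tau_q)/\tau_q\ge\frac12\sup_\tau F(\tau)/\tau$. Let $\hat F$ be the least concave function on $[0,\tau_0]$ that lies above the origin and the points $(\tau_j,F(\tau_j))$ for $0\le j\le q$.

We claim that $F/8\le\hat F\le2F$. For fixed $\tau$, the affine function $\tau'\mapsto F(\tau)(1+\tau'/\tau)$ dominates $F$, which gives the upper bound. For the lower bound, note that $\hat F$ is nondecreasing. On $[\tau_{j+1},\tau_j]$ with $j<q$, we have $\hat F(\tau)\ge F(\tau_{j+1})\ge F(\tau)/8$. On $(0,\tau_q]$, we have $\hat F(\tau)\ge\tau F(\tau_q)/\tau_q\ge F(\tau)/2$.

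The function $\hat F$ is concave, nondecreasing, zero at the origin, and piecewise linear with breakpoints among the $\tau_j$. It is therefore a nonnegative combination of the functions

$$\sqrt{\beta_j}\,\min\{\tau,\tau_j\}=\beta^2\,\Phi(\beta_j/\beta).$$

So there are reals $\lambda_j\ge0$ with $f(\beta)=\Theta\big(\sum_{j=0}^q\lambda_j\Phi(\beta_j/\beta)\big)$.

It remains to make the coefficients integers. Let $\theta_j=\lambda_j-\lfloor\lambda_j\rfloor$ and $\sigma=\frac12\sum_j\theta_j\sqrt{\beta_j}\le1$. The difference $\sqrt a-\Phi(a)$ vanishes for $a\ge1$ and lies in $[0,\sqrt a]$ otherwise. Hence

$$0\le\frac{2\sigma}{\sqrt\beta}-\sum_j\theta_j\Phi(\beta_j/\beta)\le2,\qquad 0\le\frac{\sigma}{\sqrt\beta}-\Phi(\sigma^2/\beta)\le1 .$$

It follows that

$$1+f(\beta)=\Theta\Big(1+\Phi(\sigma^2/\beta)+\sum_j\lfloor\lambda_j\rfloor\,\Phi(\beta_j/\beta)\Big).$$

Take one block of size $a_*\sigma^2$, and $\lfloor\lambda_j\rfloor$ blocks of size $a_*\beta_j$ for each $j$. Proposition 5.2, inequality (7) and Theorem 1.3 complete the proof. ∎

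*Proof of tightness in Theorem 1.4.* Take $r=d/2$ blocks of size $a_*\bar\beta/\sqrt r$, weighted as in Proposition 5.2. The reference line has centrality error $\sqrt2\,a_*\bar\beta\le\bar\beta$, so $T(\bar\beta)=1$. Moreover, $S=\Theta(d^{3/4}\sqrt{\bar\beta})$ and

$$T(\beta)=\Theta\big(1+r\,\Phi(R/\sqrt r)\big)=\Theta\big(\min\{R^2,\ d^{3/4}\sqrt R\}\big).$$

For the lower bounds, take a large number $r$ of blocks of size $a_*$. Then $S=\Theta(r)$ and $T(\beta)=\Theta(r/\sqrt\beta)$ for all $\beta\le\beta_0$. ∎

## 6 Other Norms

Fix $\mathbf W$ and a vector $e\perp\mathbf 1$ in $\mathbb R^m$. For small $\delta>0$, decompose $\delta e=\phi+\psi$ with $\phi\in\mathrm{Im}(\mathbf W)$ and $\psi\perp\mathrm{Im}(\mathbf W)$. The reference line of (10) then has centrality error $\delta e+O(\delta^2)$. We show that every nearly central segment crossing the scale $\gamma_j$ has essentially the same error in the direction $w_j$.

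**Lemma 6.1.** *Let $\mu^-=\delta^2\gamma_j$ and $\mu^+=\delta^{-2}\gamma_j$. Let $(\bar x(\mu),\bar s(\mu))$ be feasible and affine in $\mu\in[\mu^-,\mu^+]$, with $\|\bar x\bar s/\mu-\mathbf 1\|\le C_2\delta$ at both endpoints. For sufficiently small $\delta$, at $\mu=\gamma_j$ we have*

$$\langle w_j,\ \bar x_B\bar s_B/\mu-\mathbf 1\rangle=\delta\langle w_j,e\rangle+O(\delta^2).$$

*The threshold on $\delta$ and the hidden constant depend only on $\mathbf W$, $e$ and $C_2$.*

*Proof.* Each endpoint has gap $(1+O(\delta))\mu^\pm$ and lies in $\mathcal N^2(O(\delta))$. Apply Lemma 2.1 to it and to the reference point with the same gap. The two agree coordinatewise up to factors $1+O(\delta)$. Hence $\xi:=\bar x_B-\mathbf 1$ and $\eta:=\bar s_B/\mu-\mathbf 1$ are $O(\delta)$ at both endpoints, and $\zeta_j^+,\zeta_j^-=O(\delta^2)$ at $\mu^-$.

The primal equations at $\mu^-$ and inequality (11) at $\mu^+$ give

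$$\langle w_j,\xi(\mu^-)\rangle=\delta\langle w_j,e\rangle+O(\delta^2),\qquad |\langle w_j,\eta(\mu^+)\rangle|\le\delta^2 .$$

Since $\xi$ is affine in $\mu$, we have $\xi(\gamma_j)=\xi(\mu^-)+O(\delta^2)$. Since $\eta$ is affine in $1/\mu$, we have $\eta(\gamma_j)=\eta(\mu^+)+O(\delta^2)$. The claim follows from $\bar x_B\bar s_B/\mu-\mathbf 1=\xi+\eta+\xi\eta$. ∎

To force many breakpoints, we need many orthogonal directions $w_j$, each of which nearly certifies the norm of $e$. In $\ell_2$, Bessel's inequality forbids this. In any inequivalent symmetric norm it is possible.

*Proof of Theorem 1.6.* **Part (i).** The $X$-neighborhood of width $\beta$ contains $\mathcal N^2(\beta/\alpha')$. The one of width $\bar\beta$ is contained in $\mathcal N^2(\bar\beta/\alpha)$. Apply (3).

**Part (ii).** The dual norm $\|\cdot\|_*$ is also symmetric and not equivalent to $\ell_2$. Thus two values of $\|y\|_*/\|y\|$ can differ by an arbitrarily large factor. Replacing $y$ by $(y,-y)$ changes this ratio by a factor of at most $\sqrt2$.

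Place one such vector, and $r$ copies of another, on disjoint sets of coordinates. After normalizing, we obtain orthonormal vectors $h_0,\dots,h_r\perp\mathbf 1$ with

$$\|h_j\|_*\le\frac{\varepsilon}{4\sqrt r}\,\|h_0\|_*\qquad(1\le j\le r).\tag{12}$$

Beyond this, we use only that $h_0$ has the form $(y,-y)$ and that the other $h_j$ vanish on its coordinates.

Choose $e$ on the coordinates of $h_0$ with $\|e\|_X\le1$ and $\langle e,h_0\rangle=\|h_0\|_*$. By averaging $e$ with its image under the isometry $(y,y')\mapsto(-y',-y)$, we may assume $e\perp\mathbf 1$. Define

$$w_j=h_0+\sqrt r\,\Big(h_j-\frac1r\sum_{i=1}^rh_i\Big).$$

Then $\|w_j\|^2=r$, and $\langle w_i,w_j\rangle=0$ for $i\ne j$. Also $\langle w_j,e\rangle=\|h_0\|_*$, so (12) gives

$$\|w_j\|_*\le(1+\varepsilon/2)\,\langle w_j,e\rangle.\tag{13}$$

Use (10) with $\delta=(1+3\varepsilon/4)\beta$ and $\gamma_j=\delta^{5j}$. Its dimension does not depend on $\beta$. The reference line has error at most $\delta+O(\delta^2)$ in the norm $X$. Hence $T_X((1+\varepsilon)\beta)=1$ for small $\beta$.

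Suppose $T_X(\beta)\le r$. The $r$ intervals $[\delta^2\gamma_j,\delta^{-2}\gamma_j]$ are disjoint and lie in $(0,1)$, so a single segment covers one of them. Lemma 6.1 and (13) give

$$(1+3\varepsilon/4)\,\beta\,\langle w_j,e\rangle-O(\beta^2)\ \le\ \beta\|w_j\|_*\ \le\ (1+\varepsilon/2)\,\beta\,\langle w_j,e\rangle.\tag{14}$$

This fails for small $\beta$.

**Part (iii).** A Euclidean unit vector with $q$ nonzero entries of equal magnitude has dual norm $q^{1/2-1/p}$. Let $q$ be the least power of two with $(q/2)^{|1/2-1/p|}\ge4\sqrt r/\varepsilon$. Then

$$32r\le q\le4(16r/\varepsilon^2)^{1/|1-2/p|}.$$

For $p>2$, let $h_0=(\mathbf 1,-\mathbf 1)/\sqrt q$ on $q$ coordinates, and let the other $h_j$ be disjoint copies of $(1,-1)/\sqrt2$. For $p<2$, let $h_0=(1,-1)/\sqrt2$, and let the other $h_j$ be distinct nonconstant rows of the normalized $q\times q$ Sylvester–Hadamard matrix, placed on new coordinates. In both cases (12) holds and $n\le2q$.

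Now let $p<\infty$, and prescribe $\beta\in(0,1/2)$. Take the direct sum of $M$ copies of the instance built for width $\beta'=\beta M^{-1/p}$. For large $M$, the reference line has $\ell_p$-error at most $(1+\varepsilon)\beta$.

Suppose a segment of width $\beta$ covers the $j$th interval. For copy $i$, let $E_i^-$, $E_i^\circ$ and $E_i^+$ be the values of $\|\bar x\bar s/\mu-\mathbf 1\|_p^p$ at $\mu^-$, $\gamma_j$ and $\mu^+$. Each has average at most $(\beta')^p$ over $i$. So some copy satisfies

$$E_i^\circ+\frac{\varepsilon}{20}(E_i^-+E_i^+)\le(1+\varepsilon/10)(\beta')^p .$$

Lemma 6.1 applies to this copy with $C_2$ independent of $M$. We obtain (14) with $\beta'$ in place of $\beta$, and with its last two expressions multiplied by $1+\varepsilon/10$. Since $(1+\varepsilon/10)(1+\varepsilon/2)<1+3\varepsilon/4$, this fails for large $M$. ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

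[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. *SIAM Journal on Computing*, 2025. arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proceedings of STOC*, pages 515–528, 2022.

[4] C. Bennett and R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.

[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.

[6] D. Dadush, H. Ma, B. Natura, and L. A. Végh. Trust region interior point methods: Optimal ℓ₂- and faster wide-neighborhood path following. 2026.

[7] C. C. Gonzaga. Path-following methods for linear programming. *SIAM Review*, 34(2):167–224, 1992.

[8] M. Kaul and L. A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

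[9] G. Lan, R. D. C. Monteiro, and T. Tsuchiya. A polynomial predictor-corrector trust-region algorithm for linear programming. *SIAM Journal on Optimization*, 19(4):1918–1946, 2009.

[10] R. D. C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, 115(1):105–149, 2008.

[11] A. Ohara and T. Tsuchiya. An information geometric approach to polynomial-time interior-point algorithms: Complexity bound via curvature integral. Optimization Online, 2007; revised 2009.

[12] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, 52:527–553, 1991.

[13] G. Zhao and J. Stoer. Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. *Applied Mathematics and Optimization*, 27(1):85–103, 1993.
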